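# An integral test for forgetting penalty parameters in line search SQP methods

Claude

*Autonomous unpublished manuscript*

We determine how quickly a line search sequential quadratic programming (SQP) method can forget a large penalty parameter without losing global convergence. The setting is equality-constrained optimization with bounded data, Jacobians of uniformly full rank and uniformly positive definite reduced Hessian approximations. Suppose that a penalty value $\chi$, needed at some iteration, must cease to limit the step-length once the model reductions accumulated afterwards exceed $T(\chi)$ times the current one. For continuous, increasing and unbounded $T$, a globally convergent step acceptance mechanism with this property exists if and only if $\int_1^\infty d\chi/T(\chi)<\infty$. Sufficiency is shown with a flexible penalty function whose lower parameter may decrease, and necessity with a problem in two variables. We also show that, after a penalty value $\Lambda$ has been needed, our method crosses a stretch of moderate multipliers and curvature worth $P$ unit steps in $O(P+\Lambda\log(1+P))$ iterations. No deterministic, globally convergent mechanism that uses local information has a better worst-case order.

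*Keywords:* nonlinear programming; sequential quadratic programming; penalty functions; global convergence; lower bounds.

## 1. Introduction

This paper concerns the choice of step-lengths in SQP methods for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$ are smooth. Since the work of Han (1977) and Powell (1978), a standard choice has been to search along the SQP direction for a reduction in

$$\phi_\pi(x)\triangleq f(x)+\pi\|c(x)\|. \tag{1.2}$$

The direction is one of descent if $\pi$ exceeds a threshold governed by the current multiplier estimate, and the guaranteed step-length is of order $1/\pi$. The classical convergence proof asks that $\pi$ never decrease. One large multiplier can therefore shorten every later step.

Curtis & Nocedal (2008) call this effect blocking. They observe that old entries in the filter of Fletcher & Leyffer (2002) can block good steps as well. Their flexible penalty function accepts a step that reduces $\phi_\pi$ for some $\pi$ in an interval $[\pi^l,\pi^u]$, and it remains in use; see Curtis *et al.* (2026). Both ends of the interval are nondecreasing, however, so blocking can still become permanent.

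Several authors have allowed the parameter to decrease. The update of Powell (1978) does so quickly, and Chamberlain (1979) showed that it can cycle. Gomes *et al.* (1999) retain convergence by letting the departure from monotonicity die out. Gomes (2007) and Chen & Goldfarb (2011) use piecewise linear acceptance boundaries built from earlier iterates. The $O(\varepsilon^{-2})$ complexity bound of Curtis *et al.* (2024) uses a monotone merit parameter, and that of Gratton & Toint (2025) uses a monotone step-size sequence. To our knowledge, none of this work identifies how long a large multiplier has to be remembered, or how much blocking is the unavoidable price of global convergence.

We answer both questions under the assumptions of Curtis & Nocedal (2008), restated below as Assumption 2.1. Throughout, step-lengths lie in $(0,1]$ and the Hessian approximations are given. We measure progress by accumulated model reduction, in units of the reduction predicted for the current full step.

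Our first result is an integral test. A globally convergent mechanism can forget every penalty value $\chi$ after $T(\chi)$ units of progress, in the sense of Definition 2.2, if and only if

$$\int_1^\infty\frac{d\chi}{T(\chi)}<\infty. \tag{1.3}$$

Thus $T(\chi)=\chi\log^2(e\chi)$ can be achieved and $T(\chi)=\chi\log(e\chi)$ cannot. The negative half applies to every way of choosing the step-lengths, including randomized rules and rules that know the whole problem. The reason for (1.3) is that multipliers of size $\chi$ can undo a fraction of order $\chi/T(\chi)$ of all the progress made, and that the losses from different orders of magnitude add up.

Our second result gives the cost of recovery. Suppose that a penalty value $\Lambda$ has been needed and that the iterates then meet a stretch with moderate multipliers and curvature, worth $P\geqslant4$ unit steps. A monotone parameter can make this stretch cost a multiple of $\Lambda P$ iterations. Our method needs $O(P+\Lambda\log P)$, and this order is optimal among deterministic, globally convergent mechanisms that use local information.

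Section 2 defines forgetting, Section 3 presents and analyses the method, and Section 4 contains the lower bounds.

## 2. Forgetting horizons

In this section, we say precisely what it means for a line search to forget a penalty value.

*Notation.* Norms are Euclidean. We write $g=\nabla f$, let $A$ be the Jacobian of $c$, and put $\theta=\|c\|$. A subscript $k$ indicates evaluation at the iterate $x_k$. Optimality is measured by

$$E(x)\triangleq\max\Big\{\|c(x)\|,\ \min_\lambda\|g(x)+A(x)^{\mathrm T}\lambda\|\Big\}.$$

Given a symmetric matrix $W_k$, the SQP direction $d_k$ and its multiplier $\lambda_k$ solve

$$W_kd_k+A_k^{\mathrm T}\lambda_k=-g_k,\qquad A_kd_k=-c_k. \tag{2.1}$$

A *mechanism* is any rule for choosing $\alpha_k\in(0,1]$, after which $x_{k+1}=x_k+\alpha_kd_k$.

**Assumption 2.1** The segments $[x_k,x_k+d_k]$ lie in a convex set $\Omega$, and the following hold.

(a) On $\Omega$, the functions $f$ and $c$ are bounded together with their derivatives of orders one and two.

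(b) The matrices $A_k$ have rank $t$, with singular values bounded away from zero.

(c) The matrices $W_k$ are bounded, and for some $\mu>0$ we have $u^{\mathrm T}W_ku\geqslant\mu\|u\|^2$ whenever $A_ku=0$.

We call a mechanism *globally convergent* if $\inf_kE(x_k)=0$ in every run that satisfies Assumption 2.1. This weak requirement strengthens the lower bounds. Our own method will give $E(x_k)\to0$.

Three numbers describe an iteration. With $q_k\triangleq\frac12\max\{0,d_k^{\mathrm T}W_kd_k\}$, the *model reduction* and the *penalty threshold* are

$$\Delta_k\triangleq q_k+\tfrac12\theta_k,\qquad \chi_k\triangleq\max\Big\{1,\ \frac{2(g_k^{\mathrm T}d_k+q_k)}{\theta_k}\Big\}. \tag{2.2}$$

Apart from the floor at one, $\chi_k$ is the threshold (3.8) of Curtis & Nocedal (2008) with $\sigma=\frac12$. If $\theta_k=0$, then $g_k^{\mathrm T}d_k+q_k=-q_k\leqslant0$ and we set $\chi_k=1$. If $\Delta_k=0$, then $E(x_k)=0$ and the run stops. Otherwise the *curvature* $K_k$ is the least $K\geqslant1$ such that, for all $\alpha\in[0,1]$,

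$$f(x_k+\alpha d_k)\leqslant f_k+\alpha g_k^{\mathrm T}d_k+K\alpha^2\Delta_k,\qquad \theta(x_k+\alpha d_k)\leqslant(1-\alpha)\theta_k+K\alpha^2\Delta_k .$$

For $\pi'\geqslant\chi_k$, (2.2) gives $g_k^{\mathrm T}d_k-\pi'\theta_k\leqslant-\Delta_k$. Hence, for $\pi\geqslant\pi'\geqslant\chi_k$ and $\alpha\in[0,1]$,

$$\phi_\pi(x_k+\alpha d_k)\leqslant\phi_\pi(x_k)-\alpha\big(\Delta_k+(\pi-\pi')\theta_k\big)+2\pi K_k\alpha^2\Delta_k. \tag{2.3}$$

In particular, halving $\alpha$ from one until $\phi_\pi$ decreases by $\alpha\Delta_k/2$ yields $\alpha_k\geqslant1/(8K_k\pi)$. A monotone update gives this guarantee with $\pi=\max_{i\leqslant k}\chi_i$. We ask for the same guarantee with the old thresholds removed from the maximum. The *progress* between iterations $i$ and $k$ is

$$S_{i,k}\triangleq\sum_{i<s<k}\alpha_s\Delta_s,$$

where an empty sum is zero.

**Definition 2.2** A *horizon* is a continuous, strictly increasing and unbounded function $T:[1,\infty)\to(0,\infty)$. Let

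$$\Pi_k\triangleq\max\{\chi_i:\ 0\leqslant i\leqslant k,\ \ S_{i,k}\leqslant T(\chi_i)\Delta_k\}.$$

A mechanism *forgets with horizon $T$* if there is a constant $\bar\alpha\in(0,1]$, independent of the problem, such that every iteration satisfies

$$\alpha_k\geqslant\frac{\bar\alpha}{K_k\Pi_k}. \tag{2.4}$$

The definition refers only to the steps taken. It therefore applies also to mechanisms that have no penalty parameter.

## 3. A flexible penalty function that forgets

In this section, we fix a horizon satisfying (1.3) and construct a globally convergent mechanism that forgets with that horizon.

We borrow from Curtis & Nocedal (2008) the idea of an interval $[\pi_k^l,\pi_k^u]=[2^{\ell_k},2^{m_k}]$ of penalty parameters. Here the lower end follows $\chi_k$ both up and down. A step must pass a test for *every* power of two in the interval, but each test compares the trial value with a reference value that may exceed the current one. Reference values are familiar from the nonmonotone line search of Grippo *et al.* (1986), and Toint (1997) compares the reduction from a reference value with accumulated model reductions. The new feature is that larger parameters are charged at smaller rates. While a parameter is not needed, its reference value draws away from the one below, and the resulting slack permits longer steps.

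Since $T$ is increasing, (1.3) implies that $B\triangleq\sum_{j\geqslant0}2^j/T(2^j)$ is finite. Let

$$\eta_0=\tfrac12,\qquad \gamma_j=\frac{2^{j-1}}{4B\,T(2^{j-1})},\qquad \eta_j=\eta_{j-1}-\gamma_j\quad(j\geqslant1), \tag{3.1}$$

so that $\frac14\leqslant\eta_j\leqslant\frac12$. We abbreviate $\phi_{2^j}$ to $\phi^j$. With reference value $R^j$, *test $j$* is

$$\phi^j(x_k+\alpha d_k)\leqslant R^j-\eta_j\alpha\Delta_k. \tag{3.2}$$

**Algorithm 3.1** Line search SQP method with forgetting

Choose $x_0$, and set $m_{-1}\leftarrow0$ and $R^0\leftarrow\phi^0(x_0)$. For $k=0,1,2,\dots$:

1. Compute $d_k$, $\Delta_k$ and $\chi_k$. Stop if $\Delta_k=0$.
2. Set $\ell_k\leftarrow\lceil\log_2\chi_k\rceil$ and $m_k\leftarrow\max\{m_{k-1},\ell_k\}$.
3. For $m_{k-1}<j\leqslant m_k$, set $R^j\leftarrow R^{m_{k-1}}+(2^j-2^{m_{k-1}})\theta_k$.
4. Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ that satisfies (3.2) for all $\ell_k\leqslant j\leqslant m_k$. Set $x_{k+1}\leftarrow x_k+\alpha_kd_k$.
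5. For $\ell_k\leqslant j\leqslant m_k$, set $R^j\leftarrow R^j-\eta_j\alpha_k\Delta_k$. For $0\leqslant j<\ell_k$, set $R^j\leftarrow\phi^j(x_{k+1})$.

Each trial point costs one evaluation of $f$ and $c$, and the method stores $m_k+1$ reference values. We write $R_k^j$ for the value used in Step 4 of iteration $k$.

### 3.1 Global analysis

We begin with bounds that hold for any choice of step-lengths. They are essentially contained in Curtis & Nocedal (2008, Section 3.1).

**Lemma 3.2** Under Assumption 2.1, the sequences $\{\chi_k\}$ and $\{K_k\}$ are bounded, and $E(x_k)\leqslant C\sqrt{\Delta_k}$ for some constant $C$.

*Proof.* Let $C$ denote constants independent of $k$. Write $d_k=u_k+v_k$, with $A_ku_k=0$ and $v_k$ in the range of $A_k^{\mathrm T}$. Then $\|v_k\|\leqslant C\theta_k$, and so $\|v_k\|^2\leqslant C\theta_k$. From $u_k^{\mathrm T}(g_k+W_kd_k)=0$ we obtain $\mu\|u_k\|\leqslant\|g_k\|+\|W_k\|\|v_k\|$. Thus $d_k$ is bounded, and by (2.1) so is $\lambda_k$. Young's inequality gives

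$$d_k^{\mathrm T}W_kd_k\geqslant\tfrac\mu2\|u_k\|^2-C\theta_k .$$

Hence $\|d_k\|^2\leqslant C\Delta_k$, and Taylor's theorem bounds $K_k$. Next, (2.1) yields

$$g_k^{\mathrm T}d_k+q_k=\lambda_k^{\mathrm T}c_k-d_k^{\mathrm T}W_kd_k+q_k\leqslant\lambda_k^{\mathrm T}c_k+\max\{0,-d_k^{\mathrm T}W_kd_k\}\leqslant C\theta_k,$$

which bounds $\chi_k$. Finally, $\|g_k+A_k^{\mathrm T}\lambda_k\|=\|W_kd_k\|\leqslant C\sqrt{\Delta_k}$ and $\theta_k^2\leqslant C\Delta_k$. □

The next lemma shows that the algorithm is well defined.

**Lemma 3.3** At every iteration,

$$\phi^j(x_k)\leqslant R_k^j\quad(0\leqslant j\leqslant m_k),\qquad R_k^0\leqslant R_k^1\leqslant\dots\leqslant R_k^{m_k}. \tag{3.3}$$

For $\ell_k\leqslant j\leqslant m_k$, test $j$ holds whenever $\alpha\leqslant1/(2^{j+2}K_k)$.

*Proof.* Given (3.3), the last claim follows from (2.3) with $\pi=\pi'=2^j$ and from $\eta_j\leqslant\frac12$. Thus Step 4 terminates.

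The relations (3.3) hold initially. Step 3 preserves them, because it gives each new index the same slack $R^j-\phi^j(x_k)$ as the index $m_{k-1}$. After Step 5, the first relation holds by (3.2) for $j\geqslant\ell_k$, and with equality for $j<\ell_k$. The values with $j\geqslant\ell_k$ remain ordered because $\eta_j$ is decreasing. Those with $j<\ell_k$ are ordered and do not exceed $\phi^{\ell_k}(x_{k+1})\leqslant R^{\ell_k}$. □

The following result is the key estimate. It shows that a test relaxes in proportion to the progress made while only smaller parameters are needed.

**Lemma 3.4** Let $i<k$ and $n\geqslant0$ be integers such that $\ell_s\leqslant n<m_s$ for $i<s\leqslant k$. Then, for $n<j\leqslant m_k$, test $j$ of iteration $k$ holds for all $\alpha\in(0,1]$ with

$$\alpha\leqslant\frac1{2^{j+1}K_k}\Big(\frac12+\gamma_{n+1}\frac{S_{i,k}}{\Delta_k}\Big). \tag{3.4}$$

*Proof.* In each iteration $s$ with $i<s<k$, the difference $R^{n+1}-R^n$ increases by $\gamma_{n+1}\alpha_s\Delta_s$. By (3.3),

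$$R_k^j\geqslant R_k^{n+1}\geqslant R_k^n+\gamma_{n+1}S_{i,k}\geqslant\phi^n(x_k)+\gamma_{n+1}S_{i,k}.$$

Since $R_k^j-\phi^j(x_k)\geqslant0$ and $\alpha\leqslant1$, it follows that

$$R_k^j-\phi^j(x_k)+\alpha(2^j-2^n)\theta_k\geqslant\alpha\big(R_k^j-\phi^n(x_k)\big)\geqslant\alpha\gamma_{n+1}S_{i,k}.$$

Inequality (2.3), with $\pi=2^j$ and $\pi'=2^n$, now gives

$$\phi^j(x_k+\alpha d_k)\leqslant R_k^j-\alpha\Delta_k-\alpha\gamma_{n+1}S_{i,k}+2^{j+1}K_k\alpha^2\Delta_k .$$

Under (3.4), the right-hand side is at most $R_k^j-\alpha\Delta_k/2$. □

We can now prove the positive half of the integral test.

**Theorem 3.5** Let the horizon $T$ satisfy (1.3). The step-lengths of Algorithm 3.1 satisfy

$$\alpha_k\geqslant\frac1{16K_k}\min_{0\leqslant i\leqslant k}\Big\{\frac1{\chi_i}+\frac{S_{i,k}}{2B\,T(\chi_i)\Delta_k}\Big\}, \tag{3.5}$$

and the algorithm forgets with horizon $T$. Under Assumption 2.1, either it stops at a first-order point or $E(x_k)\to0$. Moreover, the number of iterations with $\Delta_k>\varepsilon^2$ is at most

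$$64K\Lambda\,(f_0-f_{\rm low}+2\Lambda\theta_{\max})\,\varepsilon^{-2},$$

where $K$, $\Lambda$ and $\theta_{\max}$ are the suprema of $K_k$, $\chi_k$ and $\theta_k$, and $f_{\rm low}=\inf_\Omega f$.

*Proof.* Since $2^{\ell_k}\leqslant2\chi_k$, Lemma 3.3 shows that test $\ell_k$ holds for $\alpha\leqslant1/(8K_k\chi_k)$. For $\ell_k<j\leqslant m_k$, let $i<k$ be the last index with $\ell_i\geqslant j$. Then $\chi_i>2^{j-1}$, and Lemma 3.4 applies with $n=j-1$. By (3.1), the right-hand side of (3.4) is at least

$$\frac1{8K_k}\Big(\frac1{\chi_i}+\frac{S_{i,k}}{2B\,T(\chi_i)\Delta_k}\Big).$$

Thus all tests hold for $\alpha$ up to twice the right-hand side of (3.5), a number that is at most $\frac18$. Halving loses at most a factor of two, which proves (3.5).

If $S_{i,k}\leqslant T(\chi_i)\Delta_k$, the expression in braces in (3.5) is at least $1/\Pi_k$. Otherwise it is at least $1/(2B)$. As $\Pi_k\geqslant1$, we obtain (2.4) with $\bar\alpha=1/(16\max\{1,2B\})$.

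Now consider the reference value of highest index. It starts at $f_0+\theta_0$. Over the whole run, Step 3 raises it by at most $(2\Lambda-1)\theta_{\max}$. Step 5 lowers it by at least $\alpha_k\Delta_k/4$ in every iteration, and by (3.3) it stays at or above $f_{\rm low}$. Therefore

$$\sum_k\alpha_k\Delta_k\leqslant4(f_0-f_{\rm low}+2\Lambda\theta_{\max}).$$

The remaining claims follow from Lemma 3.2 and from the bound $\alpha_k\geqslant1/(16K\Lambda)$ given by (3.5). □

In an infinite run under Assumption 2.1, we have $S_{i,k}/\Delta_k\to\infty$ for each fixed $i$. Hence $\limsup\Pi_k=\limsup\chi_k$, so early multipliers leave no trace in the asymptotic guarantee (2.4).

Our next result bounds the cost of a large past threshold on any interval of iterations.

**Theorem 3.6** Suppose that a run of Algorithm 3.1 has $\chi_k\leqslant\bar\chi$ and $K_k\leqslant\bar K$ for $k_1\leqslant k<k_2$. For $\varepsilon>0$, let

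$$\Lambda=\max_{k<k_2}\chi_k,\qquad P=\varepsilon^{-2}\sum_{k_1\leqslant k<k_2}\alpha_k\Delta_k .$$

Then at most $C\big(P+\Lambda\log(1+P)\big)$ of these iterations have $\Delta_k\geqslant\varepsilon^2$, where $C$ depends only on $\bar\chi$, $\bar K$ and $T$.

*Proof.* Let $n=\lceil\log_2\bar\chi\rceil$. Lemma 3.3 covers the tests with $j\leqslant n$. Tests with $j>n$ occur only if $m_{k_1-1}>n$. In that case Lemma 3.4 applies with $i=k_1-1$, and $2^j\leqslant2\Lambda$. Hence, for some $\kappa\in(0,1]$ depending only on $\bar\chi$, $\bar K$ and $T$,

$$\alpha_k\geqslant\kappa\min\Big\{1,\ \frac{1+S_{k_1-1,k}/\Delta_k}{\Lambda}\Big\}.$$

The numbers $\sigma_k=S_{k_1-1,k}/\varepsilon^2$ increase from $0$ to $P$. If $\Delta_k\geqslant\varepsilon^2$, then

$$\sigma_{k+1}-\sigma_k\geqslant\kappa\min\{1,(1+\sigma_k)/\Lambda\}.$$

The first term attains the minimum in at most $P/\kappa$ of these iterations. In each of the others, $\log(1+\sigma_k)$ grows by at least $\kappa/(2\Lambda)$. □

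If the interval begins just after a larger threshold, so that $\ell_{k_1-1}>n$, then $R_{k_1}^n=\phi^n(x_{k_1})$. It follows that $P\leqslant4\varepsilon^{-2}(\phi^n(x_{k_1})-\phi^n(x_{k_2}))$. In this case $P$ is controlled by the actual reduction of a penalty function with a moderate parameter.

## 4. Lower bounds

In this section, we show that neither (1.3) nor the order of the bound in Theorem 3.6 can be improved. Both arguments use the fact that a long step along a curved constraint creates infeasibility, which a line search cannot remove without moving further forward. We can thus hide a minimizer in a thin layer around the feasible set and make the iterates pass over it.

### 4.1 Traps

Let $r=(x_1^2+x_2^2)^{1/2}$ and take the single constraint $c(x)=(r^2-1)/2$. All iterates will have $c\geqslant0$, so we identify $c$ with $\theta$. Let $e_r$ and $e_\perp$ be the radial and angular unit vectors in the $(x_1,x_2)$-plane. The objective is $f=F(z,\theta)$, in one of two settings.

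- *The circle.* Here $x\in\mathbb R^2$, $z$ is the polar angle followed continuously along the run, $F$ is $2\pi$-periodic in $z$, and $W_k=I$. To make $f$ smooth at the origin, we multiply it by a cut-off function that equals one for $r\geqslant\frac12$.
- *The cylinder.* Here $x\in\mathbb R^3$ and $z=x_3$. In the basis $(e_r,e_\perp,e_3)$ at $x_k$,
$$W_k=\begin{bmatrix}1&0&0\\0&1&-1\\0&-1&2\end{bmatrix}.$$

We write $V=-\partial F/\partial z$ and $F_\theta=\partial F/\partial\theta$. The first lemma describes one step in either setting.

**Lemma 4.1** Suppose that $0\leqslant\theta_k\leqslant\frac14$ and $|V_k|\leqslant\frac12$. Then $V_k^2/3\leqslant q_k\leqslant(\theta_k^2+V_k^2)/2$ and, for any $\alpha_k\in(0,1]$,

$$\theta_{k+1}=(1-\alpha_k)\theta_k+\alpha_k^2q_k\in[0,\tfrac14],\qquad z_{k+1}=z_k+\xi_k\alpha_kV_k, \tag{4.1}$$

where $\xi_k\in[\frac12,1]$ on the circle and $\xi_k=1$ on the cylinder. Moreover,

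$$\chi_k\leqslant1+2|F_\theta(z_k,\theta_k)|,\qquad E(x_k)\geqslant\max\{\theta_k,|V_k|/2\}.$$

If $0<w\leqslant\frac12$ and $F=\text{const}-wz$ for $z_k\leqslant z\leqslant z_k+w$ and all $\theta$, then $\chi_k=K_k=1$.

*Proof.* We drop the index $k$ and note that $1\leqslant r^2\leqslant\frac32$. On the circle,

$$d=(-\theta e_r+Ve_\perp)/r,\qquad q=\frac{\theta^2+V^2}{2r^2},\qquad g^{\mathrm T}d=-\theta F_\theta-\frac{V^2}{r^2}.$$

The angle changes by $\arctan(\alpha V/(r^2-\alpha\theta))$, and $1\leqslant r^2-\alpha\theta\leqslant\frac32$. On the cylinder,

$$d=-(\theta/r)e_r+V(e_\perp+e_3),\qquad q=\tfrac12(\theta^2/r^2+V^2),\qquad g^{\mathrm T}d=-\theta F_\theta-V^2 .$$

These formulae, the expansion of the quadratic $c$ and the bound $q\leqslant\frac5{32}$ give (4.1). In both settings $g^{\mathrm T}d+q\leqslant\theta|F_\theta|+\theta^2/2$, which bounds $\chi$. The projected gradient has norm $|V|/r$ on the circle and $|V|$ on the cylinder.

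For the last claim, $F_\theta=0$ gives $\chi=1$. The remainder in $\theta$ is $\alpha^2q\leqslant\alpha^2\Delta$. The remainder in $f$ is zero on the cylinder. On the circle it is at most $w\alpha^2q$, since $\|\nabla^2z\|=r^{-2}\leqslant1$ on the segment. □

Fix $\nu=4^{-16}$ and a $C^\infty$ function $U$ with $U=0$ on $(-\infty,0]$, $U=1$ on $[1,\infty)$ and $0\leqslant U'\leqslant2$. A *trap* has a position $a$, a slope $0<w\leqslant\frac16$, a height $h>0$ and a tolerance $0<y\leqslant w^2/12$. It ends at $b=a+4w+h/(2w)$. For $a-7w\leqslant z\leqslant b$, it is given by

$$F(z,\theta)=\text{const}-wz+h\rho(\theta)\,U\Big(\frac{z-a}{w}\Big)+h\big(1-\rho(\theta)\big)\,U\Big(\frac{2w(z-a-4w)}{h}\Big), \tag{4.2}$$

where $\rho(\theta)=1-U(2\theta/(\nu y)-1)$.

In the layer $\theta\leqslant\nu y/2$, the rise of height $h$ takes place on $[a,a+w]$. For $\theta\geqslant\nu y$, it is postponed to $[a+4w,b]$. At both ends of the trap $F$ is independent of $\theta$, and

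$$F(b,\cdot)-F(a,\cdot)=h/2-4w^2. \tag{4.3}$$

We say that the run is *caught* at iteration $k$ if $a-7w\leqslant z_k\leqslant a$ and $y\leqslant\theta_k\leqslant\frac14$. The next lemma shows that a caught run cannot approach a first-order point within the trap.

**Lemma 4.2** Suppose that the run is caught at iteration $k$. Whatever the step-lengths, every iterate $x_s$ with $s\geqslant k$ that precedes the first iterate with $z\geqslant b$ satisfies

$$z_s\geqslant z_k,\quad 0\leqslant\theta_s\leqslant\tfrac14,\quad -3w\leqslant V_s\leqslant w,\quad \chi_s\leqslant1+\frac{8h}{\nu y},\quad E(x_s)\geqslant\frac{\nu y}2 .$$

*Proof.* Put $\tau_s=\alpha_k+\dots+\alpha_{s-1}$. We claim that $\theta_s\geqslant4^{-\tau_s}y$ and $V_s=w$ until $z_s$ first exceeds $a+w$. This is true for $s=k$. Suppose that it holds up to index $s$. If $\alpha_s\geqslant\frac12$, then (4.1) gives $\theta_{s+1}\geqslant w^2/12\geqslant y$. Otherwise

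$$\theta_{s+1}\geqslant(1-\alpha_s)\theta_s\geqslant4^{-\alpha_s}\theta_s .$$

If also $z_{s+1}\leqslant a+w$, then $w\tau_{s+1}/2\leqslant8w$ by (4.1). Hence $\theta_{s+1}\geqslant\nu y$, and (4.2) gives $V_{s+1}=w$. This proves the claim.

For all $\theta$, we have $V=w$ on $[a+w,a+4w]$ and $-3w\leqslant V\leqslant w$ on $[a+4w,b]$. A backward step therefore starts beyond $a+4w$ and has length at most $3w$. So the iterates cannot return to $z\leqslant a+w$, and Lemma 4.1 applies throughout.

The bound on $\chi_s$ follows from $|F_\theta|\leqslant4h/(\nu y)$. Finally, if $\theta_s<\nu y/2$, then $z_s>a+w$ and $\rho(\theta_s)=1$. In that case $V_s=w$ and $E(x_s)\geqslant w/2\geqslant\nu y/2$. □

Outside their traps, our objectives will be independent of $\theta$, with $0\leqslant V\leqslant\frac16$. Consequently, a run that is caught by each trap it reaches never returns to a trap whose end it has passed.

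### 4.2 Necessity of the integral condition

We shall interleave traps of many sizes. The following elementary lemma provides the schedule.

**Lemma 4.3** For integers $1\leqslant j_0\leqslant J$, there are disjoint sets $X_{j_0},\dots,X_J\subset\mathbb Z$, each of period $64^J$, such that $X_j$ has at least $64^{J-j}/2$ points per period and

$$|p-p'|\geqslant8^{j+j'}\quad\text{for distinct } p\in X_j,\ p'\in X_{j'}. \tag{4.4}$$

*Proof.* Form $X_j$ by deleting from $64^j\mathbb Z$ the points at distance less than $8^{j+j'}$ from $64^{j'}\mathbb Z$ for some $j'\in(j,J]$. This gives disjointness and (4.4). For a given $j'$, fewer than $2\cdot8^{j'-j}$ of every $64^{j'-j}$ points are deleted. The total fraction deleted is less than $2\sum_{s\geqslant1}8^{-s}=2/7$. □

We now prove the negative half of the integral test.

**Theorem 4.4** Let $T$ be a horizon for which the integral in (1.3) diverges, and let $\bar\alpha\in(0,1]$. There are $f\in C^\infty(\mathbb R^2)$, a point $x_0$ and a number $\delta>0$ with the following property. For the constraint $(\|x\|^2-1)/2=0$ and $W_k=I$, every run from $x_0$ that satisfies (2.4) also satisfies Assumption 2.1 and has $E(x_k)\geqslant\delta$ for all $k$.

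Consequently, a globally convergent mechanism that forgets with horizon $T$ exists if and only if (1.3) holds.

*Proof.* For large $j$, define $\Lambda_j$ by $T(\Lambda_j)=8^j$. Then $\Lambda_j\to\infty$ and

$$\int_{\Lambda_{j-1}}^{\Lambda_j}\frac{d\chi}{T(\chi)}\leqslant\frac{\Lambda_j}{8^{j-1}},$$

so $\sum_j\Lambda_j8^{-j}=\infty$. Let $\beta=\nu\bar\alpha^2/192$. Choose $j_0\geqslant1$ with $\beta\Lambda_{j_0}\geqslant16$, and then $J$ with

$$\beta\sum_{j=j_0}^J\Lambda_j8^{-j}\geqslant40. \tag{4.5}$$

For a scale $\epsilon>0$ to be fixed below, a trap of *level $j$* has parameters

$$w_j=\epsilon\,8^{j/2},\qquad y_j=\bar\alpha^2w_j^2/12,\qquad h_j=\nu y_j\Lambda_j/16=\beta\Lambda_jw_j^2 .$$

Once the run is caught by such a trap, Lemma 4.2 gives $\chi_s\leqslant1+\Lambda_j/2\leqslant\Lambda_j$ within it.

*Construction.* Take the sets of Lemma 4.3. To each point of their union, in increasing order, we assign a cell of the $z$-axis. Let $p\in X_j$ have predecessor $p^-\in X_{j^-}$, and put

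$$D_p=\epsilon^2(p-p^-),\qquad \bar w=\max\{w_j,w_{j^-}\}.$$

By (4.4),

$$\bar w^2\leqslant D_p/8. \tag{4.6}$$

The cell of $p$ has three consecutive parts:

1. a transition of length $\min\{w_j,w_{j^-}\}$, on which $V$ passes smoothly and monotonically from $w_{j^-}$ to $w_j$;
2. an approach of length $4D_p/w_j\geqslant32\bar w$, on which $V=w_j$;
3. the interval $[a,b]$ of a trap of level $j$.

On the first two parts, $F$ falls by less than $5D_p$. Over one period, these falls total less than $5\epsilon^264^J$. By (4.3), and since $h_j\geqslant16w_j^2$, a trap of level $j$ raises $F$ by at least $h_j/4$. By (4.5), the rises over one period total at least

$$\sum_{j=j_0}^J\frac{64^{J-j}}2\cdot\frac{\beta\Lambda_j\epsilon^28^j}4\geqslant5\epsilon^264^J .$$

We may therefore lengthen one approach in each period so that $F$ becomes periodic in $z$. All lengths are proportional to $\epsilon$. Choose $\epsilon$ so that $w_J\leqslant\frac16$ and $2\pi$ is an integer multiple of the period. This defines a smooth problem on the circle. Let $x_0$ be the feasible point at the start of some approach.

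*Every trap reached catches the run.* We argue by induction over the cells. Suppose that the run has been caught by all earlier traps. Consider the cell of $p\in X_j$, and let $k$ be the first index with $z_k\geqslant a-3w_j$, if there is one. The first iterate on the approach lies within $\bar w$ of its start. Hence $z_k<a-2w_j$, and $\chi_k=K_k=1$ by Lemma 4.1.

An iteration $s$ that starts on the approach satisfies

$$\alpha_s\Delta_s\geqslant\alpha_sw_j^2/3\geqslant w_j(z_{s+1}-z_s)/3 .$$

By (4.6), the progress made on this approach before iteration $k$ is therefore at least

$$\tfrac13(4D_p-4w_j\bar w)>D_p. \tag{4.7}$$

The same estimate holds on the approach of each earlier cell visited.

If $\theta_k\geqslant y_j$, the run is caught. Otherwise $\theta_k<w_j^2/12$, and so $\Delta_k\leqslant w_j^2$. Let $i<k$ be any index with $\chi_i>1$. Then $x_i$ lies in the trap of an earlier point $p'\in X_{j'}$, and $\chi_i\leqslant\Lambda_{j'}$. Summing (4.7) over the cells after that of $p'$, and using (4.4), we find

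$$S_{i,k}>\epsilon^2(p-p')\geqslant\epsilon^28^{j+j'}=T(\Lambda_{j'})\,w_j^2\geqslant T(\chi_i)\Delta_k .$$

Thus $\Pi_k=1$, and (2.4) forces $\alpha_k\geqslant\bar\alpha$. By (4.1), $\theta_{k+1}\geqslant\bar\alpha^2w_j^2/3\geqslant y_j$ and $a-3w_j\leqslant z_{k+1}\leqslant a$. The run is caught at iteration $k+1$, which completes the induction.

Lemmas 4.1 and 4.2 now give $E(x_k)\geqslant\delta\triangleq\nu y_{j_0}/2$ for all $k$. All segments lie in the compact disc $\Omega=\{c\leqslant\frac14\}$, and $\|A_k\|\geqslant1$, so Assumption 2.1 holds. The final statement follows on combining this result with Theorem 3.5. □

The proof uses (2.4) only at iterations with $K_k=\Pi_k=1$. The precise dependence of (2.4) on $K_k$ and $\Pi_k$ is therefore immaterial to the negative result.

### 4.3 The cost of recovery

We first record what a monotone parameter can cost. On the cylinder, let $F=-wz$ with $w=\frac16$, and start from a feasible point. Suppose that $\alpha$ is halved from one, and that a step is accepted only if it reduces $\phi_\pi$ for some $\pi\geqslant\Lambda\geqslant6$. This is the situation of the method of Curtis & Nocedal (2008) once $\pi^l\geqslant\Lambda$.

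Let $\hat\alpha$ be the power of $\frac12$ in $(3/\Lambda,6/\Lambda]$, and suppose that $\theta_k\leqslant0.6\hat\alpha w^2$. Then $0.5w^2\leqslant q_k\leqslant0.6w^2$. By (4.1), a trial value $\alpha\geqslant2\hat\alpha$ raises $\theta$ by at least $0.4\alpha\hat\alpha w^2$ and lowers $f$ by $\alpha w^2$, so it is rejected. A value $\alpha\leqslant\hat\alpha$ preserves the bound on $\theta$. Hence $\alpha_k\leqslant6/\Lambda$ for all $k$, and covering the distance of $P$ unit steps takes at least $\Lambda P/6$ iterations.

Theorem 3.6 replaces this product by a sum, and we now show that the sum is necessary. Call a mechanism *deterministic and local* if $\alpha_k$ is determined by the earlier run, the current iterate and direction, and the restrictions of $f$ and $c$ to the balls of radius $\max\{1,\|d_i\|\}$ about $x_i$ for $i\leqslant k$. Algorithm 3.1 is of this type.

**Theorem 4.5** There are absolute constants $\kappa>0$ and $\Lambda_*$ with the following property. For every deterministic, local and globally convergent mechanism, every $\Lambda\geqslant\Lambda_*$ and every $P\geqslant4$, there is a problem on the cylinder such that:

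(a) the run satisfies Assumption 2.1, and $\chi_k\leqslant\Lambda$ for all $k$;

(b) the run contains at least $\kappa(P+\Lambda\log P)$ consecutive iterations with $\chi_k=K_k=1$ and $\Delta_k\geqslant\frac1{108}$, over which $\sum\alpha_k\Delta_k\leqslant P$.

*Proof.* We construct the objective in response to the run, in the manner of the resisting oracles of Nemirovski & Yudin (1983). Let $w=\frac16$, $M=352/\nu$ and $\Lambda_*=96M$. Let $Q\geqslant4$ be the largest power of two not exceeding $\min\{P,\Lambda/(24M)\}$. The run starts at a feasible point with $z=0$.

*Rounds.* At the start of a round, $F$ is fixed up to the end $b$ of the last trap, and the run is caught by every trap placed so far. Initially $b=0$ and $F=-wz$ for $z\leqslant0$. Extend $F$ provisionally with $V=w$ up to $b+(P+8)w$, and then let $V$ decrease smoothly to zero over a bounded interval.

By Lemmas 4.1 and 4.2, the run on this problem satisfies Assumption 2.1 with $\Omega=\{c\leqslant\frac14,\ z\geqslant0\}$. Also, $E(x_k)$ is bounded away from zero while $z_k<b+Pw$. Global convergence thus implies that $p_k\triangleq(z_k-b)/w$ reaches $P$.

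Suppose that some iterate satisfies

$$0\leqslant p_k\leqslant Q\quad\text{and}\quad\theta_k\geqslant Mw^2(1+p_k)/\Lambda. \tag{4.8}$$

Take the first such $k$. Discard the provisional function beyond $a=z_k+7w$, and insert there a trap with

$$y=Mw^2(1+p_k)/\Lambda\leqslant w^2/12,\qquad h=2w^2(p_k+11).$$

For $i\leqslant k$ we have $\|d_i\|<1$ and $z_i\leqslant z_k$. Since $7w>1$, the change does not affect $x_0,\dots,x_k$, and the run is caught at iteration $k$. Within the new trap,

$$\chi_s\leqslant1+\frac{8h}{\nu y}\leqslant1+\frac{176\Lambda}{\nu M}\leqslant\Lambda .$$

By (4.3), $F$ takes the same value at the end of this trap as at $b$. We then begin the next round.

If this continued indefinitely, it would define a smooth objective with infinitely many traps. The lengths of the rounds and the parameters $h$ and $y$ are bounded above and away from zero, and $F$ returns to the same value after each round. The objective and its first two derivatives would thus be bounded on $\Omega$. The run would be caught by every trap, would satisfy Assumption 2.1, and would have $E(x_k)\geqslant\nu Mw^2/(2\Lambda)$ for all $k$. This contradicts global convergence. Hence in some round no iterate satisfies (4.8). We take the provisional problem of that round, for which (a) holds.

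*Counting.* Consider the $N$ consecutive iterations with $0\leqslant p_k<P$. They satisfy $p_{k+1}=p_k+\alpha_k$, and the first has $p_k<1$, so $N\geqslant P-1$. By Lemma 4.1 they have $\chi_k=K_k=1$ and $\frac1{108}\leqslant\Delta_k\leqslant\frac9{32}$. Their total progress is at most $\frac9{32}(P+1)\leqslant P$.

For $1\leqslant j<\log_2Q$, let $I_j$ be the set of these iterations with $2^j\leqslant1+p_k<2^{j+1}$. Then

$$\tau\triangleq\sum_{k\in I_j}\alpha_k\geqslant2^j-1\geqslant2^{j-1}.$$

Since (4.8) fails, $\theta_k$ and $\theta_{k+1}$ are less than $Y\triangleq2^{j+2}Mw^2/\Lambda$ for $k\in I_j$. Summing (4.1) gives

$$\frac{w^2}3\sum_{k\in I_j}\alpha_k^2\leqslant\sum_{k\in I_j}(\theta_{k+1}-\theta_k+\alpha_k\theta_k)\leqslant Y(1+\tau)\leqslant2Y\tau .$$

By the Cauchy–Schwarz inequality,

$$|I_j|\geqslant\frac{\tau^2}{\sum_{k\in I_j}\alpha_k^2}\geqslant\frac{w^2\tau}{6Y}\geqslant\frac{\Lambda}{48M}.$$

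Therefore $N\geqslant\Lambda\log_2Q/(96M)$.

If $P\leqslant\Lambda/(24M)$, then $\log P\leqslant2\log Q$. Otherwise $Q>\Lambda/(48M)$, and

$$\Lambda\log P\leqslant\Lambda\log Q+\Lambda P/Q\leqslant\Lambda\log Q+48MP .$$

In either case, the two lower bounds on $N$ give (b). □

## 5. Final remarks

We have shown, under Assumption 2.1, that a globally convergent line search SQP method can forget with horizon $T$ exactly when (1.3) holds. We have also found the worst-case cost of recovering from a penalty value $\Lambda$. For deterministic local mechanisms it is of order $P+\Lambda\log P$. Blocking by past information therefore cannot be removed from such mechanisms, but it can be reduced from a permanent factor to an additive term. The two theorems count progress differently. Theorem 3.6 counts only progress made while all thresholds are moderate, whereas Definition 2.2 lets thresholds of all smaller sizes intervene.

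The lower bounds concern mechanisms that must work for all Hessian approximations allowed by Assumption 2.1. Their objectives have bounded but very large derivatives in thin layers around the feasible set. We have not proved them for methods that use only exact Hessians, or that leave the SQP direction by taking restoration or correction steps. We also do not know whether randomization can remove the logarithm in Theorem 4.5. Algorithm 3.1 has not been tested numerically, and its constants were chosen to simplify the analysis.
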